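# A simulation based actor-critic algorithm for finite hierarchical Markov decision processes that is nearly minimax optimal at both levels

Claude

*Autonomous unpublished manuscript*

## Abstract

We study finite hierarchical Markov decision processes in which the higher level moves once every $T$ lower level steps and periods are discounted by $\gamma$. Costs are known and every transition can be simulated. We give an actor-critic algorithm with logarithmically many timescales and memory nearly linear in $T$. For every $\varepsilon\in(0,1)$, with high probability, its last policy loses at most an $\varepsilon$ fraction of the a priori cost bound. It takes $\tilde O(T/((1-\gamma)\varepsilon^2))$ samples from each lower level transition law, and $\tilde O(1/((1-\gamma)\varepsilon^2))$ from each higher level or reinitialization law. For $T\ge2$, $\gamma\ge1/2$ and $\varepsilon\le1/130$, we show that all three counts are optimal in the worst case up to logarithms. When restarted with doubling run lengths, the algorithm almost surely returns exactly optimal policies from some run onwards. The upper bound extends to several levels and to random decision epochs, given bounds on how often each level acts.

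*Keywords:* Hierarchical decision making; Actor-critic algorithms; Markov decision processes; Stochastic approximation; Sample complexity

## 1. Introduction

In many Markov decision processes (MDPs), decisions of different kinds are taken at very different rates. Models of such hierarchies appear in Forestier and Varaiya (1978) and Sutton, Precup, and Singh (1999). In Chang, Fard, Marcus, and Shayman (2003), a higher level (HL) state and action stay fixed while a lower level (LL) process runs for $T$ steps. When the transition laws are available only through simulation, one would like to know how often each must be simulated, and whether the slow level has to pay for the long horizon of the fast one.

Actor-critic algorithms were analysed as two-timescale recursions in Konda and Borkar (1999). In Bhatnagar and Panigrahi (2006), a simultaneous perturbation algorithm of this kind is proposed for the model of Chang et al. Theorem 1 there asserts almost sure convergence to a neighbourhood of the stationary points of a projected gradient flow. It gives no rate, and the actor enumerates exponentially many $T$-horizon LL policies. For ordinary MDPs, actor-critic methods with sample complexity $\tilde O(\varepsilon^{-2})$ are now known (Hamza & Chen, 2026; Liu, Li, & Wei, 2025). In Jonsson, Kaufmann, Tedeschi, and Steccanella (2026), polynomial bounds are proved for a different, episodic hierarchical model with online exploration.

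The sharpest simulation results concern ordinary discounted MDPs. With accuracy $\varepsilon$ measured relative to the cost bound, order $1/((1-\gamma)\varepsilon^2)$ samples per state–action pair are necessary and, up to logarithms, sufficient (Azar, Munos, & Kappen, 2013; Li, Wei, Chi, & Chen, 2020; Zurek & Chen, 2026). Model-free methods reach this count up to an additive term in Sidford, Wang, Wu, Yang, and Ye (2018) and Jin, Karmarkar, Sidford, and Wang (2024). The preprint arXiv:2612.20059, which is the work closest to ours, removes that term by a dyadic decomposition of the value iterates.

To apply these results here as they stand, one adds the clock to the state. The horizon becomes $T/(1-\gamma)$, each LL law occurs about $T$ times, and each HL law occurs once per LL state. This gives order $T^2/((1-\gamma)\varepsilon^2)$ samples per LL law and $T|S^l|/((1-\gamma)\varepsilon^2)$ per HL law, where $S^l$ is the LL state space. The copies might share samples, as in the factored models of Lu, Shi, Chen, Wu, and Wierman (2024). A common sampling rate would still leave an extra factor $T$ at the HL.

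We develop an algorithm that simulates each level at its own rate. For finite models with known costs, it needs $\tilde O(T/((1-\gamma)\varepsilon^2))$ samples per LL law and $\tilde O(1/((1-\gamma)\varepsilon^2))$ per HL or reinitialization law. There is no additive term, so the HL count grows only polylogarithmically with $T$ at every accuracy. We prove lower bounds that match up to logarithms when $T\ge2$, $\gamma\ge1/2$ and $\varepsilon\le1/130$. With restarts, the approximate stationarity asserted by Bhatnagar and Panigrahi is replaced by exact global optimality after finitely many runs. These results concern a new recursion, and Remark 1 explains why a change is needed. We know of no earlier matching bounds for the separate levels of this model.

Several ingredients are known. The variance reduction is dyadic, as in the preprint above, and the value of slowly moving iterates was shown by Jin et al. (2024). Our growing costs are a rescaled form of Halpern's (1967) anchoring; see also Lee, Bravo, and Cominetti (2025). Large projected actor steps are used in Xiao (2022) and Liu et al. (2025), and summing variances along trajectories follows Azar et al. (2013). The new ingredient is a heavy-tailed average of past iterates whose strength is matched to the sampling interval of each transition. It keeps the critic slowly varying even though some samples are rarely refreshed. Our proof of this borrows the coupling of Mineka (1973) and is in the spirit of the modulus of continuity argument of Kiselev, Nazarov, and Volberg (2007).

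Section 2 contains the framework, the algorithm and its analysis. Section 3 gives the lower bounds.

## 2. Framework and the actor-critic algorithm

The two levels have finite state spaces $S^u,S^l$ and finite action spaces $A^u,A^l$. Let $S$ be the set of feasible pairs $x=(x^u,x^l)$; all transitions are assumed to stay in $S$. A period proceeds as follows.

- The HL chooses $a^u\in A^u(x^u)$ and pays $K(x^u,a^u)\in[0,\bar K]$.
- At each $t=0,\dots,T-1$, the LL chooses $a^l\in A^l(x^l)$ and pays $\alpha^tR^l(x,a^u,a^l)$. Here $x$ is the current state, $0\le R^l\le\bar R$ and $\alpha\in(0,1]$.
- If $t\le T-2$, the next LL state has law $p^l(\cdot\mid x,a^u,a^l)$. If $t=T-1$, the next HL and LL states are drawn independently from $p^u(\cdot\mid x^u,a^u)$ and the reinitialization law $\rho_{x^u,a^u}(\cdot\mid x^l)$.

Periods are discounted by $\gamma\in(0,1)$. A stationary randomized policy $\pi$ draws, at the start of each period, an HL action and then a $T$-horizon LL policy. Let $V^\pi$ be its cost and $V^\star$ the optimal cost. Both lie between $0$ and
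$$B=\frac{\bar K+\bar R\sum_{t<T}\alpha^t}{1-\gamma},$$
which we assume is positive. We call $\pi$ *$\varepsilon$-optimal* if $\|V^\pi-V^\star\|\le\varepsilon B$. Throughout, $\|\cdot\|$ is the supremum norm. Let $\mathcal M$ be the set of equilibria of the projected gradient flow (16)–(17) of Bhatnagar and Panigrahi (2006). An optimal policy minimizes every $V^\pi(x)$ over a product of simplexes, so it belongs to $\mathcal M$.

We work with a more general *node model*. It has finitely many nodes $s$ and a finite set $\mathcal Z$ of node–action pairs $z=(s,a)$. Each pair has a known cost $c(z)$, a known discount $\gamma_z\in[0,1]$, an unknown law $P_z$ for the next node, and an integer *sampling interval* $\tau_z\ge1$. Write $P_zf$ and $\operatorname{Var}_zf$ for the mean and variance of $f$ under $P_z$.

For a deterministic stationary policy $\mu$, let $(P_\mu f)(s)=\gamma_zP_zf$ with $z=(s,\mu(s))$. Evaluating functions of pairs at this $z$, put
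$$\|f\|_\mu=\Big\|\sum_{t\ge0}P_\mu^t|f|\Big\|.$$

**Assumption (A).** There is $H<\infty$ such that $\|c\|_\mu\le1$ and $\|\tau\|_\mu\le H$ for every $\mu$.

Regard $1-\gamma_z$ as a termination probability. Under (A), every stationary policy terminates. Hence, for any costs and any nonempty action subsets, the least and the greatest expected total cost solve their Bellman equations. Each is attained at all nodes by one deterministic stationary policy (Bertsekas & Tsitsiklis, 1996, Section 2.2). Write $v^\pi$ for the cost of a node policy and $v^\star$ for the least cost. Maximizing the total of $|c|$ gives a function $u$ with
$$0\le u\le1,\qquad |c(z)|+\gamma_zP_zu\le u(s)\quad\text{for all }z=(s,a).\tag{1}$$

*Sampling rule.* A batch of $L$ successors of $z$ is drawn at iterations $1,\tau_z+1,2\tau_z+1,\dots$, and each batch is used for $\tau_z$ iterations. Conditionally on the draws of all earlier iterations, its members are independent with law $P_z$. Batches drawn for different pairs at the same iteration may be arbitrarily dependent. Let $\hat P_{n,z}$ be the empirical law of the batch in use at iteration $n$.

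*Construction for the hierarchical MDP.* The nodes are the states $x\in S$ and the triples $(x,a^u,t)$ with $0\le t<T$. Action $a^u$ at $x$ costs $K/B$ and leads to $(x,a^u,0)$. Action $a^l$ at $(x,a^u,t)$ costs $\alpha^tR^l/B$. It leads through $p^l$ to a triple with clock $t+1$ if $t\le T-2$, and through $p^u$ and $\rho$ to a node in $S$ if $t=T-1$. Set
$$(\gamma_z,\tau_z)=(\gamma,T)\ \text{ if }t=T-1,\qquad(\gamma_z,\tau_z)=(1,1)\ \text{ for all other pairs}.$$
The intervals add up to $2T$ over a period, so (A) holds with $H=2T/(1-\gamma)$.

No node is visited twice in a period. A randomized node policy is therefore a stationary randomized policy with a product law on $T$-horizon LL policies. On $S$ we have $V^\pi=Bv^\pi$ and $V^\star=Bv^\star$.

One batch from $p^l(\cdot\mid x,a^u,a^l)$ serves all clock values. One batch from $p^u(\cdot\mid x^u,a^u)$ serves all $x^l$ and $a^l$. It is paired term by term with an independent batch from $\rho_{x^u,a^u}(\cdot\mid x^l)$, which serves all $a^l$. This obeys the sampling rule.

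### 2.1. The general actor-critic algorithm

The algorithm runs for $N=2^I$ iterations with step sizes $b_i=2^{-i}$, $0\le i\le I$. Let $\mathcal I$ consist of the $2I+1$ pairs $(i,k)$ in $\{0,\dots,I\}^2$ with $k\in\{i,i+1\}$. Define
$$h_i(z)=1-\tfrac12\min(1,\tau_zb_i)\quad(0\le i<I),\qquad h_I(z)=1.$$
Let $\Gamma$ be the Euclidean projection onto the probability simplex. The initial policy $\pi_0$ is arbitrary, and all other iterates are zero for $n\le0$. For $n=1,\dots,N$, compute in order
$$W_n^{ik}(z)=(1-b_k)W_{n-1}^{ik}(z)+b_k\hat P_{n,z}D^i_{n-\tau_z},\qquad(i,k)\in\mathcal I,\tag{2}$$
$$Q_n(z)=n\,c(z)+\gamma_z\sum_{(i,k)\in\mathcal I}h_i(z)W_n^{ik}(z),\tag{3}$$
$$\pi_n(s)=\Gamma\big(\pi_{n-1}(s)-Q_n(s,\cdot)\big),\qquad v_n(s)=\sum_a\pi_n(s;a)Q_n(s,a),\tag{4}$$
$$U_n^i=(1-b_i)U_{n-1}^i+b_iv_n,\qquad D_n^i=U_n^i-U_n^{i+1},\qquad0\le i\le I,\tag{5}$$
where $U^{I+1}\equiv0$. The output is the policy $\pi_N$ and the value estimate $v_N/N$. The critic grows linearly in $n$, so (4) is an actor step of size $n$ along the normalized critic $Q_n/n$.

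**Remark 1.** The actor of Bhatnagar and Panigrahi (2006), as printed and with randomized perturbations, cannot be kept. Take one state, one LL action, $R^l=0$, and two HL actions with costs $0$ and $1$. Let $y_n$ be the probability of the second, so that $\mathcal M=\{0\}$. In the notation of that paper,
$$y_{n+1}=\Gamma\big(y_n+c(n)V_{nL}\Delta_n/\delta\big).$$
For critic steps at most one, $0\le V_{nL}\le1/(1-\gamma)$. This value is computed before the fair sign $\Delta_n$ is used. Thus $(1-y_n)^2$ increases in conditional mean by at most $c(n)^2/(\delta(1-\gamma))^2$.

Choose $n_0$ so that these terms sum to at most $1/4$ over $n\ge n_0$, and let $y_0=1/2$. Given the event $\Delta_0=\dots=\Delta_{n_0-1}=1$, which has positive probability, the mean of $(1-y_n)^2$ is at most $1/2$ for all $n\ge n_0$. By Fatou's lemma, $y_n$ does not converge almost surely to $[0,1/4]$. This observation is not used below.

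### 2.2. Choice of parameters

For a failure probability $\beta\in(0,1)$, put $\Lambda=\log(|\mathcal Z|N^4/\beta)$. Let $C_0,C_1\ge1$ be the absolute constants of Theorem 1 below. Both of the following versions use $L=\lceil C_0I^4\Lambda\rceil$.

*Fixed accuracy version.* Given $\varepsilon\in(0,1)$, take the least $I\ge2$ with $2^I\ge4C_1^2I^2H/\varepsilon^2$. With $\ell=\log(2|\mathcal Z|H/(\varepsilon\beta))$, we have $I=O(\ell)$, $L=O(\ell^5)$ and $N=O(\ell^2H/\varepsilon^2)$. The number of successors drawn for $z$ is
$$L\lceil N/\tau_z\rceil=O\!\left(\frac{\ell^7H}{\tau_z\varepsilon^2}\right).\tag{6}$$

*Restarted version.* Run the algorithm afresh for $I=2,3,\dots$ with $\beta=2^{-I}$, and report the output of the latest completed run.

### 2.3. Convergence analysis

We assume (A), the sampling rule, and
$$I\ge2,\qquad N\ge I^2H,\qquad L\ge C_0I^4\Lambda.\tag{7}$$
Put
$$\eta=26(I+1),\qquad\kappa=\sqrt{\Lambda/L},\qquad\kappa'=\kappa\sqrt{H/N}.$$
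Then $|c|\le1$, $\tau_z\le H\le N/4$, $\kappa'\le\kappa$ and $I\kappa\eta\le39/\sqrt{C_0}$. The letter $C$ denotes absolute constants that do not depend on $C_0$. We take $C_0$ large enough that $CI\kappa\eta\le1/2$ wherever this is needed.

Let $g_i(j)=b_i(1-b_i)^j$ for $j\ge0$ and $g_i(j)=0$ for $j<0$, with $g_0$ the unit mass at zero. Writing $*$ for convolution and $h_{-1}=0$, define
$$w_z=\sum_{i=0}^I\big(h_i(z)-h_{i-1}(z)\big)\,g_i*g_i,$$
$$e_n(z)=\gamma_z\sum_{(i,k)\in\mathcal I}h_i(z)\sum_{0\le j<n}g_k(j)\,(\hat P_{n-j,z}-P_z)D^i_{n-j-\tau_z}.$$

**Lemma 1.**

*(i) If $\pi_n(s;a)>0$, then $Q_n(s,a)\le\min Q_n(s,\cdot)+2$. Consequently $0\le v_n(s)-\min Q_n(s,\cdot)\le2$ for all $n\le N$.*

*(ii) For all integers $n\le N$, with $n^+=\max(n,0)$,*
$$Q_n(z)=n^+c(z)+\gamma_zP_z(w_z*v)_{n-\tau_z}+e_n(z).\tag{8}$$

*(iii) The sequence $w_z$ is a probability law with $w_z(0)\ge1/2$, mean at most $2I\tau_z$, and mass at least $\tau_z/(8N)$ on $[N,\infty)$.*

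*(iv) For $1\le d\le N/2$, there is a sequence $\psi_z\ge0$ supported on $j\ge0$, of total mass $\min(\tau_z,d)/(24d)$, such that $\psi_z(j)+\psi_z(j-d)\le w_z(j)$.*

**Proof.** (i) For some scalar $\lambda$, the projection is $\pi_n(s;a)=(\pi_{n-1}(s;a)-Q_n(s,a)+\lambda)^+$. So $Q_n(s,\cdot)\ge\lambda-1$ everywhere, and $Q_n(s,\cdot)\le\lambda+1$ on the support.

(ii) Set $g_{I+1}=0$. Then $D^i=(g_i-g_{i+1})*v$, and
$$(g_i+g_{i+1})*D^i=(g_i*g_i-g_{i+1}*g_{i+1})*v.$$
Unroll (2), write $\hat P=P+(\hat P-P)$, and sum by parts over $i$ in (3).

(iii) The weights $h_i$ increase from $h_0=1/2$ to $h_I=1$. For $i\ge1$, the increment $h_i-h_{i-1}$ is at most $\tau_zb_i$, and it is at least $\tau_zb_i/2$ when $2^i\ge2\tau_z$. The law $g_i*g_i$ has mean $2(2^i-1)$. The law $g_I*g_I$ gives $[N,\infty)$ mass at least $(1-1/N)^N\ge1/4$. The claims follow.

(iv) Take the least $i$ with $2^i\ge2\max(d,\tau_z)$. Then $i\le I$ and $h_i-h_{i-1}\ge\min(\tau_z,d)/(8d)$. Since $(1-b_i)^d\ge1/2$, we have $g_i(j-d)\le2g_i(j)$, and the same inequality holds for $g_i*g_i$. Take $\psi_z=\min(\tau_z,d)\,(g_i*g_i)/(24d)$. □

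The next lemma is a form of the total variance argument that allows extra killing.

**Lemma 2.** *Let $0\le\mathcal N\le\mathcal P$ be substochastic kernels on a countable set. Put $G=\sum_{t\ge0}\mathcal N^t$ and suppose $G1$ is bounded. Let $f$ be bounded.*

*(i) If $f-\mathcal Pf\le\chi$ with $\chi\ge0$, then $G|f-\mathcal Pf|\le2G\chi+2\|f\|$.*

*(ii) We have $G\big(\mathcal Pf^2-(\mathcal Pf)^2\big)\le2\|f\|^2+2\|f\|\,G|f-\mathcal Pf|$.*

**Proof.** We have $G(f-\mathcal Pf)=f-G(\mathcal P-\mathcal N)f$ and $G(\mathcal P-\mathcal N)1\le G(1-\mathcal N1)=1$. Hence $|G(f-\mathcal Pf)|\le2\|f\|$. Part (i) follows from $|y|=2y^+-y$. For (ii), apply the same bound to $f^2$ in the identity
$$\mathcal Pf^2-(\mathcal Pf)^2=(\mathcal Pf^2-f^2)+(f-\mathcal Pf)(f+\mathcal Pf).\qquad\square$$

We now bound the noise. Let $\sigma$ be the first $n\le N$ with $\|v_n-v_{n-1}\|>\eta$, or $\infty$ if there is none. Put $\bar n=\min(\sigma,N)$.

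Introduce auxiliary independent variables $J_i$ with laws $g_i$, $0\le i\le I$, and set $J_{I+1}=N$. Taking expectations over these variables only,
$$D_n^i=E[v_{n-J_i}-v_{n-J_{i+1}}]\qquad(n\le N).\tag{9}$$
Here $E(J_i+J_{i+1})\le3\cdot2^i$ and $E(J_i+J_{i+1})^2\le C4^i$. In particular, $\|D_n^i\|\le3\eta2^i$ for $n<\sigma$. Define
$$\Sigma_n^i(z)=\gamma_z\operatorname{Var}_zD^i_{n-\tau_z},\qquad\varphi_{k,d}(j)=|g_k(j)-g_k(j-d)|.$$

The sequence $\varphi_{k,d}$ equals $g_k(j)$ for $j<d$, and $(1-(1-b_k)^d)g_k(j-d)$ for $j\ge d$. For $(i,k)\in\mathcal I$, each piece has mass at most $\min(1,db_i)$ and, when normalized, mean at most $d+2^{i+1}$. Thus, for $1\le d\le m$,
$$\varphi_{k,d}\le b_i,\qquad\sum_j\varphi_{k,d}(j)\le2db_i,\qquad\sum_j\varphi_{k,d}(j)(m+j+2^i)\le10m.\tag{10}$$

**Lemma 3.** *With probability at least $1-\beta$, for all $z$, all $n\le\bar n$ and all $1\le d\le N$,*
$$|e_n(z)-e_{n-d}(z)|\le\frac\kappa\eta\sum_{(i,k)\in\mathcal I}b_i\sum_j\varphi_{k,d}(j)\Sigma^i_{n-j}(z)+CI\kappa\eta\min(\tau_z,d),\tag{11}$$
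$$|e_n(z)|\le\frac{\kappa'}\eta\sum_{(i,k)\in\mathcal I}b_i\sum_jg_k(j)\Sigma^i_{n-j}(z)+CI\kappa'\eta\,\frac{N\tau_z}H.\tag{12}$$

**Proof.** The case $n\le0$ is trivial. Fix $z$, $i$, $n\in\{1,\dots,N\}$, $q>0$ and $\theta\in(0,1/6]$. Let $\varphi$ be a deterministic sequence such that any $\tau_z$ consecutive terms of $|\varphi|$ sum to at most $qb_i$. Put $\tilde D_t=D_t^i\mathbf 1\{t<\sigma\}$.

For the batch used at iterations $\nu\tau_z+1,\dots,(\nu+1)\tau_z$, let $\hat P^\nu$ be its empirical law. Let $f_\nu$ be the sum of $\varphi(j)\tilde D_{n-j-\tau_z}$ over those $j\ge0$ for which $n-j$ is one of these iterations. Then $f_\nu$ is determined before the batch is drawn, and $\|f_\nu\|\le3\eta q$.

Set $\lambda=\theta/(\eta q)$, so that $\lambda|f_\nu-P_zf_\nu|\le1$. Since $e^y\le1+y+y^2$ for $|y|\le1$, each of
$$\exp\big(\pm\lambda L(\hat P^\nu-P_z)f_\nu-\lambda^2L\operatorname{Var}_zf_\nu\big)$$
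has conditional mean at most one. Multiply over $\nu$ and use Markov's inequality. By the Cauchy–Schwarz inequality,
$$\sum_\nu\operatorname{Var}_zf_\nu\le qb_i\sum_j|\varphi(j)|\operatorname{Var}_z\tilde D_{n-j-\tau_z}.$$
So, with probability at least $1-2e^{-\Lambda}$,
$$\Big|\sum_{0\le j<n}\varphi(j)(\hat P_{n-j,z}-P_z)\tilde D_{n-j-\tau_z}\Big|\le\frac{\theta b_i}\eta\sum_j|\varphi(j)|\operatorname{Var}_z\tilde D_{n-j-\tau_z}+\frac{\eta q\kappa^2}\theta.$$
If $n\le\bar n$, every index of $\tilde D$ here is below $\sigma$, so $\tilde D$ may be replaced by $D^i$.

For (11), take $\varphi=g_k-g_k(\cdot-d)$, $q=2\min(\tau_z,d)$ and $\theta=\kappa$, as (10) permits. For (12), take $\varphi=g_k$, $q=\tau_z$ and $\theta=\kappa'$. Sum over $\mathcal I$, using $h_i\le1$. The total failure probability is at most $2|\mathcal Z|(2I+1)N(N+1)e^{-\Lambda}\le\beta$. □

The main step is to show that the critic never moves quickly.

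**Lemma 4.** *On the event of Lemma 3, $\|v_n-v_{n-1}\|\le\eta$ and $\|v_n\|\le26N$ for all $n\le N$.*

**Proof.** Fix an outcome in this event; the rest of the argument is deterministic. Put
$$\omega(d)=\sup_{n\le\bar n}\|v_n-v_{n-d}\|.$$

*Step 1: a crude bound.* For $n\le\bar n$ we have $\Sigma_n^i\le9\eta^24^i$. So (10) and (11) give $|e_n-e_{n-1}|\le CI\kappa\eta\le1$. The iterates $v$ on the right of (8) have indices below $\sigma$. Hence $\|Q_n-Q_{n-1}\|\le\eta+2$, and Lemma 1(i) gives $\omega(1)\le\eta+4$. Therefore
$$\omega(d)\le2\eta d.\tag{13}$$

*Step 2: comparison of shifted iterates.* Fix a lag $r\in\{0,\dots,N\}$. For each integer $n\le\bar n$ and node $s$, choose $z=(s,a)$ with $a$ minimizing $Q_{n-r}(s,\cdot)$. On the set of such $(n,s)$, define the kernel
$$\mathcal Pf(n,s)=\gamma_z\sum_jw_z(j)P_zf(n-\tau_z-j,\cdot).$$
For a sequence $F_n$ of functions of nodes or pairs, let $F^{[d]}(n,s)$ be $F_{n-d}$ evaluated at $s$ or at the chosen $z$.

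For $1\le m\le N$, call a kernel $\mathcal N$ *$m$-admissible* if
$$0\le\mathcal N\le\mathcal P,\qquad1-\mathcal N1\ge\frac{\min(\tau_z,m)}{12m}.$$
Let $\|f\|_{m,r}$ be the supremum of $\|\sum_t\mathcal N^t|f|\|$ over these kernels. This seminorm is countably subadditive and nondecreasing in $m$. By (1) and the definition,
$$\|c\|_{m,r}\le1,\qquad\|1\|_{m,r}\le\|\min(\tau,m)\|_{m,r}\le12m.$$
Define
$$X=\max\big\{m^{-1}\|e^{[d]}-e^{[r]}\|_{m,r}:\ 1\le m\le N,\ 0\le d,r\le m\big\}.$$
It is finite because $e$ takes finitely many values.

Lemma 1(i) gives $v^{[d]}\le Q^{[d]}+2$ and $v^{[r]}\ge Q^{[r]}$. Hence, by (8), the function $f=v^{[d]}-v^{[r]}$ satisfies, for $d,r\le m$,
$$f-\mathcal Pf\le\chi:=m|c|+|e^{[d]}-e^{[r]}|+2,\qquad\|\chi\|_{m,r}\le m(25+X).\tag{14}$$

*Step 3: proof that $X\le1$.* By (13), (14) and Lemma 2(i),
$$\|f-\mathcal Pf\|_{m,r}\le Cm(\eta+X).\tag{15}$$
Keep $r\le m\le N$, and now let $f=v^{[d]}-v^{[d']}$ with $0\le d,d'\le N$. Subtract and add $v^{[r]}$, and apply (15) twice with $\max(m,d,d')$ in place of $m$. This gives
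$$\|f-\mathcal Pf\|_{m,r}\le C(m+d+d')(\eta+X).$$
Since $\gamma_z\le1$ and $w_z(0)\ge1/2$, conditioning on the lag $j$ shows that
$$\big(\mathcal Pf^2-(\mathcal Pf)^2\big)(n,s)\ge\tfrac12\gamma_z\operatorname{Var}_zf(n-\tau_z,\cdot).$$
Lemma 2(ii) and (13) now yield
$$\big\|\gamma_z\operatorname{Var}_z(v_{n-\tau_z-d}-v_{n-\tau_z-d'})\big\|_{m,r}\le C|d-d'|(m+d+d')\,\eta(\eta+X).$$
This extends to all $d,d'\ge0$, because a lag above $N$ can be replaced by $N$ without changing $f$. Convexity of the variance and (9) then give, for every $d\ge0$,
$$\|(\Sigma^i)^{[d]}\|_{m,r}\le C2^i(m+d+2^i)\,\eta(\eta+X).\tag{16}$$

For distinct $d,r\le m$, apply (11) at index $n-\min(d,r)$ with lag $|d-r|$. By (16) and (10),
$$\begin{aligned}\|e^{[d]}-e^{[r]}\|_{m,r}&\le C\kappa(\eta+X)\sum_{(i,k)\in\mathcal I}\sum_j\varphi_{k,|d-r|}(j)(2m+j+2^i)+CI\kappa\eta m\\&\le CI\kappa m(\eta+X).\end{aligned}$$
Thus $X\le CI\kappa(\eta+X)\le(1+X)/2$, and so $X\le1$.

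*Step 4: doubling the lag.* Let $1\le d\le N/2$. Take either $f=v^{[d]}-v^{[0]}$ with $r=0$, or $f=v^{[0]}-v^{[d]}$ with $r=d$. In both cases (14) holds with $m=d$ and $\|\chi\|_{d,r}\le26d$.

Define $\mathcal N$ like $\mathcal P$, but with $w_z-\psi_z-\psi_z(\cdot-d)$ in place of $w_z$. By Lemma 1(iv), $\mathcal N$ is $d$-admissible and $1-\mathcal N1\ge2\sum_j\psi_z(j)$. The two removed terms telescope:
$$(\mathcal P-\mathcal N)f(n,s)=\pm\gamma_z\sum_j\psi_z(j)P_z\big(v_{n-\tau_z-j}-v_{n-\tau_z-j-2d}\big).$$
It follows that
$$f-\mathcal Nf\le\chi+\tfrac12(1-\mathcal N1)\,\omega(2d).$$
Applying $\sum_t\mathcal N^t$, for both choices of $f$, gives
$$\omega(d)\le26d+\tfrac12\omega(2d).\tag{17}$$

For $d=N$, form $\mathcal N$ by removing the lags $j\ge N$ instead. It is $N$-admissible by Lemma 1(iii). Also $\mathcal Nf=\mathcal Pf$, since $f$ vanishes at nonpositive indices. Hence $\omega(N)\le26N$.

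Divide (17) by $d$ and sum over $d=1,2,4,\dots,N/2$. We obtain $\omega(1)\le26I+\omega(N)/N\le\eta$. This rules out $\sigma\le N$, so $\bar n=N$. Finally, $\|v_n\|\le\omega(N)$ because $v_{n-N}=0$. □

We can now state the main result.

**Theorem 1.** *There are absolute constants $C_0,C_1$ with the following property. Suppose a node model satisfies (A), the samples obey the sampling rule, and (7) holds. Then, with probability at least $1-\beta$, the algorithm (2)–(5) satisfies*
$$\max\big\{\|v^\pi-v^\star\|,\ \|v_N/N-v^\star\|\big\}\le C_1I^2\left(\sqrt{\frac{\Lambda H}{NL}}+\frac HN\right)\tag{18}$$
*for $\pi=\pi_N$, and for every policy $\pi$ that uses only actions in the support of $\pi_N$. In the fixed accuracy version, the right side is at most $\varepsilon$.*

**Proof.** Work on the event of Lemma 3. By (8), Lemma 1(iii) and Lemma 4,
$$Q_n(z)=n^+c(z)+\gamma_zP_zv_n+e_n(z)+\zeta_n(z),\qquad|\zeta_n(z)|\le(2I+1)\eta\tau_z.\tag{19}$$
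Let $Y$ be the maximum of $\|e_n\|_\mu$ over $n\le N$ and deterministic stationary $\mu$. It is finite. Put $\chi_n=|e_n|+|\zeta_n|+2$, so that
$$\|\chi_n\|_\mu\le Y+CI^2H.$$

Lemma 1(i) gives $v_n-P_\mu v_n\le N|c|+\chi_n$. We use Lemma 2 with $\mathcal N=\mathcal P=P_\mu$. Part (i), together with (7) and $\|v_n\|\le26N$, gives
$$\|v_n-P_\mu v_n\|_\mu\le C(N+Y).$$
Since $\|v_n-v_{n'}\|\le\min(\eta|n-n'|,52N)$, part (ii) gives
$$\|\gamma_z\operatorname{Var}_z(v_n-v_{n'})\|_\mu\le C\eta|n-n'|(N+Y).$$
By (9), it follows that $\|\gamma_z\operatorname{Var}_zD_n^i\|_\mu\le C\eta2^i(N+Y)$.

Next, $\|D_n^i-D^i_{n-\tau_z}\|\le\min(2\eta\tau_z,6\eta2^i)$, so
$$\Sigma_n^i(z)\le2\gamma_z\operatorname{Var}_zD_n^i+24\eta^22^i\tau_z.$$
As $\eta H\le CN$, we obtain $\|\Sigma_n^i\|_\mu\le C\eta2^i(N+Y)$. Substituting in (12),
$$Y\le CI\kappa'(N+Y)+CI\kappa'\eta N.$$
The coefficient of $Y$ on the right is at most $1/2$. Hence $Y\le CI^2\kappa'N$, and
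$$\varepsilon_0:=\max_\mu\frac{\|\chi_N\|_\mu}N\le CI^2\left(\kappa'+\frac HN\right).$$

For an optimal $\mu$, iterating $v_N\le Nc+P_\mu v_N+\chi_N$ gives $v_N/N\le v^\star+\varepsilon_0$. If $\mu$ selects from the support of $\pi_N$, then Lemma 1(i) and (19) give $v_N\ge Nc+P_\mu v_N-\chi_N$. Therefore
$$v^\star\le v^\mu\le v_N/N+\varepsilon_0\le v^\star+2\varepsilon_0.$$
The greatest cost among policies confined to that support is attained by such a $\mu$. This proves (18).

Finally, $I^2\kappa\le1$. In the fixed accuracy version, the right side of (18) is thus at most $C_1(\sqrt{H/N}+I^2H/N)\le\varepsilon$. □

**Theorem 2.** *Consider a finite hierarchical MDP with known costs and simulators for $p^l$, $p^u$ and $\rho$.*

*(a) For all $\varepsilon,\beta\in(0,1)$, the fixed accuracy version returns an $\varepsilon$-optimal policy with probability at least $1-\beta$. Its total numbers of calls to $p^l$, $p^u$ and $\rho$ are, respectively, at most $C\ell^7$ times*
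$$\frac{|S||A^u||A^l|\,T}{(1-\gamma)\varepsilon^2},\qquad\frac{|S^u||A^u|}{(1-\gamma)\varepsilon^2},\qquad\frac{|S||A^u|}{(1-\gamma)\varepsilon^2}.\tag{20}$$
*Here $\ell=O\big(\log(2T|S||A^u||A^l|/((1-\gamma)\varepsilon\beta))\big)$, and $C$ is absolute once $C_0$ is fixed. The memory and the work per iteration are at most $T|S||A^u||A^l|$ times a polynomial in $\ell$.*

*(b) With probability one, all but finitely many runs of the restarted version return a policy with $V^\pi=V^\star$. In particular, the reported policy eventually lies in $\mathcal M$. The estimates $Bv_N/N$ converge to $V^\star$ on $S$ almost surely.*

**Proof.** (a) Apply Theorem 1 and (6) with $H=2T/(1-\gamma)$. Each law in $p^l$ is sampled with interval $1$, and each law in $p^u$ or $\rho$ with interval $T$. This gives (20).

The recursions keep $O(I)$ tables of size $|\mathcal Z|=O(T|S||A^u||A^l|)$, and the current batches. Values of $D^i$ delayed by $T$ are needed only at nodes in $S$, which takes $O(IT|S|)$ further entries. An iteration costs $O(IL|\mathcal Z|)$ operations, plus the projections, which can be done by sorting.

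(b) Condition (7) holds for all large $I$, and the failure probabilities are summable. By the Borel–Cantelli lemma, (18) almost surely holds in all but finitely many runs. Its right side tends to zero.

There are finitely many deterministic stationary policies. So eventually every such policy that satisfies (18) is optimal. In those runs, every selection from the support of $\pi_N$ is optimal, and hence so is $\pi_N$. □

The proof of Theorem 1 uses no periodicity. It therefore covers other hierarchies.

**Corollary 1.** *Suppose the pairs of a node model are divided into $M$ levels $\mathcal Z_1,\dots,\mathcal Z_M$. Suppose that $\|c\|_\mu\le1$ and $\|\mathbf 1_{\mathcal Z_k}\|_\mu\le H_k$ for every $\mu$, where the numbers $H_k\ge1$ are known. Then a policy with $\|v^\pi-v^\star\|\le\varepsilon$ can be found, with probability at least $1-\beta$, from $O(\ell^7MH_k/\varepsilon^2)$ successors of each pair of level $k$. Here $\ell$ is computed with $H=2M\max_kH_k$. Pairs of the same level may share their random draws.*

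**Proof.** Let $\bar H=\max_kH_k$ and set $\tau_z=\lceil\bar H/H_k\rceil$ on $\mathcal Z_k$. Then (A) holds with $H=2M\bar H$, and $H/\tau_z\le2MH_k$. Apply Theorem 1 and (6). □

For example, in a finite model a period may end at a random time that depends on the LL states and actions. If the expected number of steps left in a period is always at most $\bar T$, the end-of-period transitions have $H_1=1/(1-\gamma)$ and the other pairs have $H_2=\bar T/(1-\gamma)$. The HL count then depends on $\bar T$ only through logarithms.

## 3. Lower bounds

We now show that each count in (20) is necessary. The instances adapt the absorbing-state construction of Azar et al. (2013).

We use the following form of Lemma 1 of Kaufmann, Cappé, and Garivier (2016). Suppose two models differ in a single Bernoulli law, with parameters $p,p'\in(0,1)$. Suppose an adaptive procedure stops almost surely and samples that law $n$ times. Then every event $F$ determined at stopping satisfies
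$$E[n]\,\mathrm{kl}(p,p')\ge\mathrm{kl}\big(\Pr(F),{\Pr}'(F)\big),\tag{21}$$
where $\mathrm{kl}$ is the Bernoulli relative entropy and $E$ refers to the first model.

**Theorem 3.** *Let $T\ge2$, $\gamma\in[1/2,1)$, $\alpha\in(0,1]$ and $0<\varepsilon\le1/130$. Let $\bar K=0$, $\bar R=1$ and $S=S^u\times S^l$, with all actions feasible and $|S^u|,|S^l|,|A^u|\ge2$. Suppose that on every such instance a procedure stops almost surely and returns an $\varepsilon$-optimal stationary randomized policy with probability at least $3/4$.*

*Then, for each of $p^l$, $p^u$ and $\rho$, there is an instance on which the expected number of calls to that kernel is at least a positive absolute constant times its entry in (20). This holds even if the costs and the other two kernels are known.*

**Proof.** Fix one kernel, and let the other two leave the state unchanged. Designate an absorbing *failed* state, in $S^u$ if the kernel is $p^u$ and in $S^l$ otherwise. Let $R^l=1$ after failure and $R^l=0$ before.

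A row of the kernel is indexed by a site and a control. The site is a non-failed $x^u$ for $p^u$, and a non-failed $x$ otherwise. The control is $(a^u,a^l)$ for $p^l$, and $a^u$ otherwise. The kernel acts $m$ times per period, where $m=T-1$ for $p^l$ and $m=1$ otherwise.

In the base instance, every row causes failure with probability $p=(1-\gamma)/m$ and otherwise leaves the state unchanged. In instance $j$, row $j$ alone is changed, to $p'=p(1-\Delta)$ with $\Delta=65\varepsilon\le1/2$.

Start at the site of row $j$, with one fixed LL state in the case of $p^u$. For a policy $\pi$, let $\xi_j$ be the expected fraction of the $m$ occasions in a period at which it would use row $j$ if failure were suppressed. These numbers depend only on $\pi$, and they sum to one over the rows of a site.

In instance $j$, let $\phi$ be the probability of failure in the first period. Let $A$ be $(1-\gamma)B$ minus the expected cost of that period. At the starting state, stationarity gives
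$$B-V^\pi=\frac A{1-\gamma+\gamma\phi}.$$
Let $\phi'$ and $A'$ be the same quantities for the policy that always uses row $j$. Then
$$\phi'\le\phi\le1-\gamma,\qquad A'\ge A,\qquad A'\ge(1-\gamma)B/2.$$
Any product of at most $m$ survival probabilities is at least $1/2$. Changing the factors one at a time therefore gives $\phi-\phi'\ge\frac12(1-\gamma)\Delta(1-\xi_j)$. Consequently
$$V^\pi-V^\star\ge\frac{A'\gamma(\phi-\phi')}{4(1-\gamma)^2}\ge\frac{B\Delta(1-\xi_j)}{32}.$$
This exceeds $\varepsilon B$ when $\xi_j\le1/2$. So the event $F_j$ that the returned policy has $\xi_j>1/2$ has probability at least $3/4$ in instance $j$.

The events $F_j$ of one site are disjoint. In the base instance, all but at most one of them have probability at most $1/2$. For each such row, Pinsker's inequality makes the right side of (21) at least $1/8$. Moreover,
$$\mathrm{kl}(p,p')\le\frac{(p-p')^2}{p'(1-p')}\le4p\Delta^2.$$
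In the base instance, each such row is therefore sampled at least $m/(32(1-\gamma)\Delta^2)$ times in expectation. These rows make up at least a quarter of all rows of the kernel, counting those at failed states. Summing over them, and using $T-1\ge T/2$, proves the theorem. □
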